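\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\phi{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\std}{[0,1]_{\mbox{\scriptsize\rm\L}}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\den}{\operatorname{den}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{MaxSAT in MV-algebras with a fixed number of variables:\\
finite chains, and a time exponent optimal under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies maximum satisfiability in infinite-valued {\L}ukasiewicz logic, for instances with a fixed number $n\geq2$ of variables and $L$ occurrences of variables. Let $\alpha=n(n+1)/(n+2)$ and $\eps>0$. A randomized algorithm solves the problem in expected time $O(L^{\alpha+\eps})$. Under the strong exponential time hypothesis for randomized algorithms (SETH), time $O(L^{\alpha-\eps})$ is impossible, even for satisfiability of one formula. Reductions to finite MV-chains, which so far used on the order of $L^n$ chains, are also examined. It is shown that $O(L^{n/2})$ chains serve an instance together with all its sublists, and that for this purpose the denominators of the chains may need $\Omega(L^{n/2})$ bits in total. A sufficient set of chains can be found with high probability in time $\widetilde O(L^{(n+1)/2})$. For $n\geq3$, under SETH, it cannot be found in time $O(L^{n/2-\eps})$.
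\end{abstract}

\section{Introduction}

Boolean satisfiability becomes trivial once the number of variables is fixed, since the truth table then has constant size. In {\L}ukasiewicz logic, interpreted in the standard MV-algebra $\std$, even one variable has infinitely many values, and longer formulas can tell more of them apart. The difficulty of satisfiability therefore depends on how many assignments matter for formulas of a given length, and on how hard it is to find them.

Mundici \cite{Mun} proved that satisfiability in $\std$ is NP-complete. He showed that the assignments that matter are the vertices of a polyhedral complex, and he bounded their denominators. This was refined by Aguzzoli and Ciabattoni \cite{AC}: with $n$ variables and $L$ occurrences of variables, denominators up to about $(L/n)^n$ suffice. Aguzzoli \cite{Agu} showed that the corresponding bound on countermodels is asymptotically tight. Recent work includes an extension of NP-completeness to unbounded {\L}ukasiewicz logic \cite{HJ} and new solvers \cite{Cas}.

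The \emph{maximum satisfiability} problem asks how many formulas of a list can take the value $1$ simultaneously. Hanikov\'a, Many\`a and Vidal \cite{HMV} classify it up to polynomial-time reductions and give several methods for solving it. In their Section~5 they consider passing to finite MV-chains. The known bounds require either trying all denominators up to about $(L/n)^n$, or using their least common multiple. The authors leave open whether a suitable chain can be chosen efficiently, and whether one can avoid searching through a substantial part of this range.

We determine how far one can go in these directions when $n\geq2$ is fixed. The time exponent of the problem turns out to be
\[
\alpha=\frac{n(n+1)}{n+2},
\]
which is $3/2$ for two variables and $12/5$ for three. The upper bound is unconditional, and the lower bound assumes the strong exponential time hypothesis for randomized algorithms (SETH). The number of chains drops to the square root of the known bound. Polynomial time for fixed $n$ already follows from the bounds on denominators, where exhaustive evaluation takes about $L^{n(n+1)+1}$ steps. We know of no earlier superlinear lower bound for a fixed number of variables, conditional or otherwise.

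The paper is organized as follows. Section~\ref{s_prelim} defines the problems and states the results we use from the literature. Section~\ref{s_hard} shows that, under SETH, satisfiability in $n$ variables cannot be decided in time $O(L^{\alpha-\eps})$ (Corollary~\ref{c_seth}). The proof encodes a Boolean assignment in the best Diophantine approximations of a single point. Section~\ref{s_finite} shows that the \emph{sum} of the denominators of all vertices is $O(L^n)$, the order previously known for the largest one. Hence $O(L^{n/2})$ chains suffice for an instance and all its sublists, and an example shows that $\Omega(L^{n/2})$ bits may be needed to name such chains (Theorem~\ref{t_sqrt}). Sufficient chains can be found by random sampling in time $\widetilde O(L^{(n+1)/2})$ (Theorem~\ref{t_select}). For $n\geq3$, under SETH, they cannot be found in time $O(L^{n/2-\eps})$ (Theorem~\ref{t_noselect}). In particular, under SETH there is no polynomial-time choice of a chain for unrestricted instances. Section~\ref{s_method} gives the randomized algorithm with expected running time $O(L^{\alpha+\eps})$ (Theorem~\ref{t_alg}).

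\section{Preliminaries and problem formulations}
\label{s_prelim}

Throughout, $n\geq2$ is fixed and $\alpha=n(n+1)/(n+2)$. Implied constants may depend on $n$ and $\eps$, and $\widetilde O$ hides powers of $\log L$. Algorithms run on a random access machine.

Formulas are built from $x_1,\dots,x_n$. The basic connectives are interpreted in $\std$ by $\neg a=1-a$ and $a\oplus b=\min(1,a+b)$. We also use $a\odot b=\neg(\neg a\oplus\neg b)$, $a\to b=\neg a\oplus b$, the minimum $\wedge$, the maximum $\vee$, and $1=x_1\oplus\neg x_1$. A formula $\phi$ defines a function $f_\phi\colon[0,1]^n\to[0,1]$, and a point $x$ \emph{satisfies} $\phi$ if $f_\phi(x)=1$.

As in \cite{HMV}, the \emph{length} $\sharp S$ of a formula or a list $S$ is its number of occurrences of variables. Double negations are deleted, so a formula $\phi$ has $O(\sharp\phi)$ nodes. The expression $k\phi$ stands for $\phi\oplus\dots\oplus\phi$ with all $k$ copies written out.

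Our upper bounds allow all the connectives above, and our lower bounds hold in the basic language $\{\neg,\oplus\}$. Eliminating $\odot$ and $\to$ preserves length. The identities
\[
a\wedge b=a\odot(\neg a\oplus b),\qquad a\vee b=a\oplus(\neg a\odot b)
\]
repeat only the first argument. Hence a conjunction or disjunction of any number of formulas, bracketed to the right, can be rewritten with at most twice their total length.

The chain $\MV_N$ is the subalgebra $\{0,1/N,\dots,1\}$. For a rational point $x$, let $\den(x)$ be the least common denominator of its coordinates. Thus $x$ is an assignment in $\MV_N$ if and only if $\den(x)$ divides $N$.

\medbreak\noindent
{\bf MaxSAT-OPT}\\
{\bf Instance:} a list $S$ of formulas in $x_1,\dots,x_n$, of length $L$.\\
{\bf Output:} the largest number of members of $S$ satisfied by one point of $[0,1]^n$.
\medbreak

We write {\bf MaxSAT-OPT}$_N$ when only assignments in $\MV_N$ are allowed.

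\begin{definition}
A finite set $\cN$ of positive integers is \emph{adequate} for $S$ if
\[
\mbox{\bf MaxSAT-OPT}(S)=\max_{N\in\cN}\mbox{\bf MaxSAT-OPT}_N(S).
\]
It is \emph{hereditarily adequate} for $S$ if it is adequate for every sublist of $S$.
\end{definition}

A hereditarily adequate set remains adequate whatever multiplicities the formulas are given. The question of choosing chains becomes the following problem.

\medbreak\noindent
{\bf CHAINS}\\
{\bf Instance:} a list $S$ of formulas in $x_1,\dots,x_n$, of length $L$.\\
{\bf Output:} any set adequate for $S$, with its members written in binary.
\medbreak

By SETH we mean the following form of the hypothesis originating in \cite{IP}: for each $\delta>0$ there is a $k$ such that no bounded-error randomized algorithm decides Boolean satisfiability of $k$-CNF formulas with $M$ variables in time $O(2^{(1-\delta)M})$.

An \emph{integer affine function} is a function $h(x)=a\cdot x+b$ with $a\in\mathbb Z^n$ and $b\in\mathbb Z$. Its \emph{slope} is $\|a\|_\infty$, and its \emph{height} is $\max(\|a\|_\infty,|b|)$. A \emph{flag} of a polytope or of a polyhedral complex is a maximal chain of faces.

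\begin{theorem}[Minkowski; see \cite{Cassels}]
\label{t_mink}
Let $B\subset\R^d$ be a convex body symmetric about the origin. Let $\lambda_i$ be the least $\lambda$ such that $\lambda B$ contains $i$ linearly independent integer vectors. Then $\lambda_1\cdots\lambda_d\vol(B)\leq2^d$.
\end{theorem}

\begin{theorem}[Andrews \cite{And} for vertices; B\'ar\'any and Larman \cite{BL} for flags]
\label{t_flags}
For fixed $d$, a polytope in $\R^d$ with integer vertices and volume $V>0$ has $O(V^{(d-1)/(d+1)})$ flags.
\end{theorem}

\begin{theorem}[{\cite[Sections 6.4 and 6.5]{GLS}}]
\label{t_gls}
Let $d$ be fixed, and let $C\subset\R^d$ be a nonempty polytope, possibly of lower dimension, defined by inequalities of at most $\beta$ bits each. Suppose that an oracle, given a rational point, either confirms that it lies in $C$ or returns a violated defining inequality. Then one can minimize a given linear function on $C$, and one can write a given point of $C$ as a convex combination of at most $d+1$ vertices of $C$. The time and the number of oracle calls are polynomial in $\beta$ and in the bit length of the given function or point.
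\end{theorem}

\section{Some formulas in few variables hard for {\bf SAT}}
\label{s_hard}

We split the variables of a Boolean formula into $n$ blocks and list the assignments to each block, as is usual in reductions from SETH (cf.~\cite{Wil}). An assignment to a block is represented by an integer affine function of height about $H$ that is very small at the point $x$. There are about $H^{n+1}$ functions of this height, and each costs length about $H$. So length $H^{n+2}$ accounts for $H^{n(n+1)}$ Boolean assignments, which gives the exponent $\alpha$.

First we need to evaluate an affine function in linear length, despite the truncation in $\oplus$. Put $\kappa=16(n+1)$, and let $\xi_0=\neg(\kappa x_1)$ and $\xi_i=x_i$ for $1\leq i\leq n$. The formula
\[
\omega=\bigodot_{i=0}^n\bigl((\kappa-1)\xi_i\to\neg\xi_i\bigr)
\]
says that every $\xi_i$ is at most $1/\kappa$. It is satisfied exactly on the box
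\[
U=[(\kappa-1)/\kappa^2,\,1/\kappa]\times[0,1/\kappa]^{n-1},
\]
which has volume $\kappa^{-n-1}$.

\begin{lemma}
\label{l_dist}
For each integer affine function $h$ of height at most $H$, where $H\geq1$, one can construct in nearly linear time a formula $\delta_h$ of length $O(H)$ such that
\[
\min(f_{\delta_h}(x),1/4)=\min(|h(x)|,1/4)\qquad\text{for all }x\in U.
\]
\end{lemma}

\begin{proof}
On $U$ we have $1=\xi_0+\kappa\xi_1$, so $h=\sum_{i=0}^nc_i\xi_i$ with integers $c_i=O(H)$. Start with the formula $\upsilon=(\kappa/2)x_1$, whose value $u$ lies in $[3/8,1/2]$. For each $i$ and each $1\leq j\leq|c_i|$, schedule a step at time $j/|c_i|$. This step replaces the current formula $\chi$ by $\chi\oplus\xi_i$ if $c_i>0$, and by $\chi\odot\neg\xi_i$ if $c_i<0$. Perform the steps in order of time, breaking ties arbitrarily. With the final $\chi$, put $\delta_h=(\chi\odot\neg\upsilon)\oplus(\upsilon\odot\neg\chi)$. Its value is $|f_\chi(x)-u|$.

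Each step adds $\pm\xi_i$ and truncates to $[0,1]$. After a step at time $\theta$, the number of steps taken for $i$ differs from $\theta|c_i|$ by at most one. So the untruncated sum of the increments differs from $\theta h(x)$ by at most $\sum_i\xi_i\leq1/16$. If no truncation occurs, then $f_\chi(x)=u+h(x)$ and we are done.

Suppose that $h(x)\geq0$. Then any run of consecutive increments sums to at least $-1/8$, so there is no truncation at $0$. If there is one at $1$, the first such truncation shows that $h(x)>1/2-1/16$, and the last shows that $f_\chi(x)\geq7/8$. Similarly, if $h(x)\leq0$, there is no truncation at $1$, and a truncation at $0$ implies $-h(x)>3/8-1/16$ and $f_\chi(x)\leq1/8$. In both cases $|h(x)|$ and $|f_\chi(x)-u|$ are at least $1/4$.
\end{proof}

For a finite set $\cA$ of integer affine functions, let $\delta_\cA=\bigwedge_{h\in\cA}\delta_h$, with $\delta_\emptyset=1$.

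For $j\geq0$, let $g_j(x)$ be the least value of $|h(x)|$ over the nonzero integer affine functions $h$ of slope at most $2^j$. On the cube, this minimum is attained at height at most $n2^j$. Moreover
\begin{equation}
\label{e_dirichlet}
g_j(x)\leq\min(1/2,\,2^{-jn}),
\end{equation}
by Dirichlet's pigeonhole argument applied to the numbers $a\cdot x$ modulo $1$ with $a\in\{0,\dots,2^j\}^n$.

Given $t\geq1$, put $H=2^t$ and $r=4\cdot3^n\kappa^{n+1}(t+1)$. Call $x\in U$ \emph{typical} if $g_j(x)\geq2^{-jn}/r$ for all $0\leq j\leq t$. Call a tuple $(h_1,\dots,h_n)$ of integer affine functions \emph{realized} if their heights are at most $(n+1)r^nH$ and, for some typical $x$,
\begin{equation}
\label{e_small}
|h_i(x)|\leq r^nH^{-n}\qquad(1\leq i\leq n).
\end{equation}

\begin{lemma}
\label{l_many}
There are at least $H^{n(n+1)}/r^{O(1)}$ realized tuples.
\end{lemma}

\begin{proof}
If $a$ is a nonzero integer vector and $x$ is uniform in the cube, then $a\cdot x$ is uniform modulo $1$. Hence the set where $g_j<2^{-jn}/r$ has volume at most $(3\cdot2^j)^n\cdot2\cdot2^{-jn}/r$. Summing over $j$, we see that the typical points have volume at least $\vol(U)/2$.

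Fix a typical $x$, and consider the body
\[
B=\{(a,b)\in\R^{n+1}\mid\|a\|_\infty\leq H,\ |a\cdot x+b|\leq H^{-n}\}.
\]
It has volume $2^{n+1}$, and $g_t(x)\geq H^{-n}/r$ gives $\lambda_1\geq1/r$. By Theorem~\ref{t_mink}, $\lambda_{n+1}\leq r^n$. So there are linearly independent integer affine functions $h_0,\dots,h_n$ whose linear parts $a_i$ satisfy $\|a_i\|_\infty\leq r^nH$, and with $|h_i(x)|\leq r^nH^{-n}$. Their heights are at most $(n+1)r^nH$.

The matrix with rows $(a_i,h_i(x))$ arises from their coefficient matrix by adding multiples of the first $n$ columns to the last. Its determinant is therefore a nonzero integer. Expanding along the last column and renumbering, we get
\[
|\det(a_1,\dots,a_n)|\geq\frac{H^n}{(n+1)r^n}.
\]
The tuple $(h_1,\dots,h_n)$ is realized, and the set of all points satisfying \eqref{e_small} for it has volume
\[
\frac{(2r^nH^{-n})^n}{|\det(a_1,\dots,a_n)|}\leq r^{O(1)}H^{-n(n+1)}.
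\]
Sets of this kind cover the typical points, and the bound follows.
\end{proof}

\begin{theorem}
\label{t_reduction}
There is a randomized algorithm that takes a Boolean CNF formula $\Psi$ with $M\geq2$ variables, runs in time $2^{M/\alpha}(M+\sharp\Psi)^{O(1)}$, and outputs a formula $\phi(x_1,\dots,x_n)$ in the basic language with the following properties.
\begin{itemize}
\item[(i)] If $\Psi$ is unsatisfiable, then $\phi$ is unsatisfiable in $\std$.
\item[(ii)] If $\Psi$ is satisfiable, then $\phi$ is satisfiable in $\std$ with probability at least $M^{-O(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $t=\lceil M/(n(n+1))\rceil$, with $H$ and $r$ as above. Bounded $M$ can be handled by exhaustive search, so we assume that $r^{n+1}H^{-n}<1/4$.

Let $W$ be the least power of two exceeding $(n+1)r^nH$, and let $\cF$ be the set of integer affine functions with all coefficients in $[-W,W)$. Binary notation identifies $\cF^n$ with $\{0,1\}^{M'}$, where $M'=n(n+1)\log_2(2W)\geq M$. Add unused variables to $\Psi$ so that it has $M'$ of them. They form $n$ blocks, one for each factor of $\cF^n$.

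Put $p=4r^{n+1}$, and note that $p\geq2W/H$. Choose uniformly at random a string $\sigma\in\{0,1\}^{M'}$ and residue vectors $\rho_1,\dots,\rho_n\in(\mathbb Z/p\mathbb Z)^{n+1}$. For a literal $\ell$ in block $i$, let $\cA_\ell$ consist of those $h\in\cF$ such that
\begin{itemize}
\item the coefficient vector of $h$ is congruent to $\rho_i$ modulo $p$, and
\item the code of $h$, added bitwise modulo $2$ to block $i$ of $\sigma$, makes $\ell$ true.
\end{itemize}

For $0\leq j\leq t$, let $\gamma_j=\delta_\cA$, where $\cA$ is the set of nonzero functions of slope at most $2^j$ and height at most $n2^j$. Let $\gamma_{-1}=1$. By Lemma~\ref{l_dist} and \eqref{e_dirichlet}, on $U$ we have
\begin{equation}
\label{e_gamma}
g_j/2\leq f_{\gamma_j}\leq4g_j\quad(0\leq j\leq t),\qquad f_{\gamma_t}=g_t.
\end{equation}
Obtain $\Psi^*$ from $\Psi$ by reading conjunction as $\odot$ and disjunction as $\vee$, and by replacing each literal $\ell$ with
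\[
\ell^*=\delta_{\cA_\ell}\to r^{n+1}\gamma_t.
\]
The output is
\[
\phi=\omega\odot\bigodot_{j=0}^t\bigl(\gamma_{j-1}\to(2^{n+3}r)\gamma_j\bigr)\odot\Psi^*.
\]
Each $\gamma_j$ and each $\delta_{\cA_\ell}$ has length $O(W^{n+2})$, and $W^{n+2}\leq2^{M/\alpha}M^{O(1)}$. The long conjunctions and disjunctions are nested to depth two. This gives the time bound in the basic language.

Say that $h$ is \emph{small at} $x$ if $|h(x)|\leq r^{n+1}g_t(x)$. The right-hand side is below $1/4$. Hence a point $x\in U$ satisfies $\ell^*$ if and only if some member of $\cA_\ell$ is small at $x$.

(i) Suppose that $x$ satisfies $\phi$. Then $x\in U$, and the middle factor forces $\gamma_0,\dots,\gamma_t$ in turn to be positive. So $g_t(x)>0$. Suppose that distinct $h,h'\in\cF$ are congruent modulo $p$ and both small at $x$. Then $(h-h')/p$ is a nonzero integer affine function of slope at most $H$, and its absolute value at $x$ is at most $g_t(x)/2$. This contradicts the definition of $g_t$. Thus each residue class has at most one member of $\cF$ that is small at $x$. It follows that the literals $\ell$ for which $x$ satisfies $\ell^*$ include no complementary pair. They meet every clause, so $\Psi$ is satisfiable.

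(ii) Fix a satisfying assignment $A\in\{0,1\}^{M'}$. Its bitwise sum with $\sigma$ encodes a uniformly random tuple $(h_1,\dots,h_n)\in\cF^n$. By Lemma~\ref{l_many}, with probability at least $M^{-O(1)}$ this tuple is realized and each $h_i$ is congruent to $\rho_i$. In that case, take a typical $x$ satisfying \eqref{e_small}. Since $g_t(x)\geq H^{-n}/r$, every $h_i$ is small at $x$. So $x$ satisfies $\ell^*$ whenever $A$ makes $\ell$ true, and hence it satisfies $\Psi^*$. Finally, \eqref{e_dirichlet} and \eqref{e_gamma} give
\[
f_{\gamma_{j-1}}(x)\leq4\cdot2^{-(j-1)n}\leq2^{n+3}r\,f_{\gamma_j}(x)\qquad(0\leq j\leq t).
\]
Thus $x$ satisfies $\phi$.
\end{proof}

\begin{corollary}
\label{c_seth}
Assume SETH, and let $n\geq2$ and $\eps>0$. No bounded-error randomized algorithm decides satisfiability in $\std$ of formulas with $n$ variables and length $L$ in time $O(L^{\alpha-\eps})$. The same holds for {\bf MaxSAT-OPT}.
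\end{corollary}

\begin{proof}
Run such an algorithm, with its error suitably reduced, on $M^{O(1)}$ independent outputs of the reduction. For every $k$, this decides $k$-CNF formulas in time $(2^{M/\alpha}+2^{M(1-\eps/\alpha)})M^{O(k)}$. Since $\alpha>1$, this contradicts SETH.
\end{proof}

\section{Analysis of finite-valued reductions}
\label{s_finite}

A \emph{max-function} of height at most $L$ is a function $F$ on $[0,1]^n$ given as the maximum of a finite nonempty set of integer affine functions of height at most $L$. A member $h$ of this set is a \emph{piece} of $F$ if the polytope $\{x\in[0,1]^n\mid h(x)=F(x)\}$ has dimension $n$. That polytope is then a \emph{cell}. The cells and their faces form a polyhedral complex $\cC(F)$. For any other member $h$, the same polytope is empty or a face of $\cC(F)$. The complex of a sum of max-functions is the common refinement of their complexes.

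We write each $f_\phi$ as a difference $P_\phi-Q_\phi$ of max-functions, a device familiar from tropical geometry (see, e.g., \cite{ZNL}). Let $(P,Q)$ and $(P',Q')$ be the pairs for $\phi$ and $\phi'$, and set
\begin{equation}
\label{e_pairs}
\begin{aligned}
x_i&\ \mapsto\ (x_i,\ 0),\\
\neg\phi&\ \mapsto\ (Q+1,\ P),\\
\phi\oplus\phi'&\ \mapsto\ \bigl(P+P',\ \max(P+P'-1,\,Q+Q')\bigr),\\
\phi\vee\phi'&\ \mapsto\ \bigl(\max(P+Q',\,Q+P'),\ Q+Q'\bigr).
\end{aligned}
\end{equation}
The other connectives are expressed through these without repeating an argument. By induction, the heights of $P_\phi$ and $Q_\phi$ are at most the number of nodes of the resulting formula. So for a list $S$ of length $L$, the max-function
\[
F_S=\sum_{\phi\in S}(P_\phi+Q_\phi)
\]
has height $O(L)$.

For $\phi\in S$, the function $f_\phi$ is affine and at most $1$ on each face of $\cC(F_S)$. If it equals $1$ at a relative interior point of a face, it therefore equals $1$ on the whole face. As in \cite{Mun}, it follows that \emph{every satisfiable sublist of $S$ is satisfied at a vertex of $\cC(F_S)$}.

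The next lemma charges each vertex to a lattice simplex. Volume arguments of this kind are used in proofs of Theorem~\ref{t_flags}.

\begin{lemma}
\label{l_sum}
If $F$ is a max-function of height at most $L$, where $L\geq1$, then $\sum_v\den(v)=O(L^n)$, with $v$ ranging over the vertices of $\cC(F)$.
\end{lemma}

\begin{proof}
The corners of the cube contribute $2^n$. Fix a face $E$ of the cube of dimension $d\geq1$. Restrict all functions to $E$, so that their gradients are integer points of $[-L,L]^d$.

Let $v$ be a vertex in the relative interior of $E$. The gradients of the functions attaining the maximum at $v$ affinely span $\R^d$. Indeed, otherwise these functions would agree along a line through $v$, and a cell containing $v$ would contain a segment centred at $v$. Choose $h_0,\dots,h_d$ among them with affinely independent gradients $a_0,\dots,a_d$, and let $\Sigma_v$ be the simplex spanned by these gradients. The point $v$ solves the integer system $h_i-h_0=0$ for $1\leq i\leq d$. By Cramer's rule,
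\begin{equation}
\label{e_cramer}
\den(v)\leq|\det(a_1-a_0,\dots,a_d-a_0)|=d!\,\vol(\Sigma_v).
\end{equation}
If $y$ is interior to $\Sigma_v$ and $x\in E\setminus\{v\}$, then
\[
F(x)-F(v)\geq\max_i\,a_i\cdot(x-v)>y\cdot(x-v).
\]
Thus $v$ is the unique minimizer of $F(x)-y\cdot x$ on $E$. The simplices $\Sigma_v$ therefore have disjoint interiors, and $E$ contributes at most $d!\,(2L)^d$ to the sum.
\end{proof}

The lemma also explains the exponent $\alpha$ from above. There are $O(T^{n+1})$ points of denominator at most $T$ in the cube, and $O(L^n/T)$ vertices of larger denominator. Taking $T=L^{n/(n+2)}$ gives $O(L^\alpha)$ vertices.

For the lower bounds we define $1/q$ from the digits of $q$. Implicit definitions of rationals by short systems of equations are well known (see \cite{Han}). Here we use a large base, so that few equations serve many values of $q$.

\begin{lemma}
\label{l_digits}
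Let $H\geq2$. There are formulas $\eta_{i,a}$ of length $O(H)$, for $1\leq i\leq n$ and $0\leq a<H$, with the following property. For any digits $a_1,\dots,a_n$, exactly one point satisfies $\eta_{1,a_1},\dots,\eta_{n,a_n}$. It satisfies no other $\eta_{i,a}$, and its denominator is $q=H^n+\sum_ia_iH^{i-1}$.
\end{lemma}

\begin{proof}
Writing $x_0$ for $1$, we want $\eta_{i,a}$ to define the real equation
\[
x_{i-1}=Hx_i+ax_n.
\]
Let $\theta$ be the $\oplus$-sum of the $H+a$ variables on the right, and let $\theta_y$ be this sum with one occurrence of $y$ omitted. Let $\eta_{i,a}$ be the $\odot$-conjunction of $\theta\to x_{i-1}$, $x_{i-1}\to\theta$, and $\theta_y\to\neg y$ for the at most two variables $y$ in $\theta$. If some such $y$ is positive, its condition says that the real sum is at most $1$. If none is, the sum is $0$. So $\eta_{i,a}$ defines the equation.

Multiplying the $i$-th equation by $H^{i-1}$ and adding gives $qx_n=1$. The equations then determine $x_{n-1},\dots,x_1$ as an increasing sequence of multiples of $1/q$ below $x_0=1$, and these values solve the system. Since $x_n>0$, the point determines each digit.
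\end{proof}

\begin{theorem}
\label{t_sqrt}
Every list of length $L$ in $n$ variables has a hereditarily adequate set of $O(L^{n/2})$ integers, each of size $O(L^n)$. For every large $L$ there is a list of length at most $L$ in $n$ variables for which every hereditarily adequate set has total bit length $\Omega(L^{n/2})$.
\end{theorem}

\begin{proof}
The denominators of the vertices of $\cC(F_S)$ form a hereditarily adequate set. If it has $D$ members, their sum is at least $D^2/2$, and Lemma~\ref{l_sum} gives the first claim.

For the second, take all the formulas $\eta_{i,a}$. This list has length $O(H^2)$, so we can choose $H=\Theta(\sqrt L)$. By Lemma~\ref{l_digits}, every integer in $[H^n,2H^n)$ divides a member of any hereditarily adequate set. The logarithms of the primes in this interval sum to $\Omega(H^n)$.
\end{proof}

In particular, one chain whose denominator has $O(L^{n/2}\log L)$ bits is hereditarily adequate. The least common multiple considered in \cite{HMV} has $\Theta(L^n)$ bits. Our set depends on the instance, but it can be covered without listing all the vertices.

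\begin{theorem}
\label{t_select}
Given a list $S$ of length $L$ in $n$ variables and an integer $1\leq T\leq L^n$, a randomized algorithm outputs $T+\widetilde O(L^n/T)$ integers in time $\widetilde O(T+L^{n+1}/T)$. With probability at least $1-1/L$ they form a hereditarily adequate set. In particular, {\bf CHAINS} can be solved with this probability in time $\widetilde O(L^{(n+1)/2})$.
\end{theorem}

\begin{proof}
Let $L'=O(L)$ bound the height of $F_S$. First output $1,\dots,T$. Then, for each face $E$ of the cube of dimension $d\geq1$, repeat the following trial. Choose a random point $y$ of a grid in $[-L',L']^d$, minimize $F_S(x)-y\cdot x$ on $E$, and output the denominator of the minimizer.

Each simplex $\Sigma_v$ from Lemma~\ref{l_sum} has volume at least $1/d!$ and surface area $O(L^{d-1})$. Take the mesh of the grid to be a sufficiently small constant times $L^{-n}$. Then $y$ is interior to $\Sigma_v$ with probability $\Omega(\vol(\Sigma_v)/L^d)$, and in that event the trial finds $v$. By \eqref{e_cramer}, this probability is $\Omega(T/L^n)$ whenever $\den(v)>T$. There are $O(L^n)$ vertices, so $O((L^n/T)\log L)$ trials find all such vertices with the required probability.

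The rules \eqref{e_pairs} evaluate $F_S$ at a point, together with an affine function attaining the maximum there, in $O(L)$ arithmetic operations. This is a separation oracle for the polytope $\{(x,z)\mid x\in E,\ F_S(x)\leq z\leq(n+1)L'\}$. By Theorem~\ref{t_gls}, a trial takes time $\widetilde O(L)$. For the last claim, take $T=\lfloor L^{(n+1)/2}\rfloor$.
\end{proof}

For $n\geq3$ we have $(n+1)/2<\alpha$. So under SETH, choosing the chains is strictly easier than solving the instance. The exponent $(n+1)/2$ cannot be lowered by more than $1/2$, even if the algorithm may hide many denominators in one large number.

\begin{theorem}
\label{t_noselect}
Assume SETH, and let $n\geq3$ and $\eps>0$. No randomized algorithm solves {\bf CHAINS} in $n$ variables with probability at least $2/3$ in time $O(L^{n/2-\eps})$, even on instances consisting of one formula.
\end{theorem}

\begin{proof}
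Suppose there is such an algorithm. Let $\Psi$ be a $k$-CNF formula, padded to have $3M$ variables, where $M=nt$. Put $H=2^t$ and $X=H^n=2^M$. We identify strings in $\{0,1\}^M$ with integers below $X$, and with $n$-tuples of digits in base $H$. In this proof, $O^*$ hides factors $M^{O(k)}$.

Fixing the first $2M$ variables in all possible ways gives $X^2$ formulas in $M$ variables. To each of them add random parity constraints, as in Valiant and Vazirani \cite{VV}. They show that at most $M+1$ such constraints leave a satisfiable formula with exactly one solution, with probability $\Omega(1/M)$. Write each parity as a balanced Boolean formula over literals, of size $O(M^2)$ and depth $O(\log M)$. Also choose a random $\sigma\in\{0,1\}^M$.

Translate each resulting formula $\Psi'$ as follows. Read conjunction as $\odot$ and disjunction as $\vee$. Replace a literal in block $i$ by the disjunction of those $\eta_{i,a}$ for which $a$, added bitwise to block $i$ of $\sigma$, makes the literal true. Finally, conjoin $\bigodot_i\bigvee_a\eta_{i,a}$. The translation has length $O^*(H^2)$ in the basic language. By Lemma~\ref{l_digits}, its satisfying points correspond to the solutions $A$ of $\Psi'$. The point corresponding to $A$ has denominator $X+A_\sigma$, where $A_\sigma$ is the bitwise sum of $A$ and $\sigma$.

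Run the assumed algorithm on each translation, and let $N_{\Psi'}$ be the product of the integers it outputs. Put $\delta=\min(2\eps/n,1/3)$. Since $H^2\leq X^{2/3}$, this takes time $O^*(X^{3-\delta})$ in total, which also bounds the total bit length of the numbers $N_{\Psi'}$.

Next find, for every $\Psi'$, all primes in $[X,2X)$ that divide $N_{\Psi'}$. We use Bernstein's batch method \cite{Ber}. List the primes by a sieve, and build a balanced product tree over the numbers $N_{\Psi'}$. Going down from the root, use a remainder tree at each node to select the primes on its parent's list that divide its own product. A selected list consists of distinct prime divisors of that product, so its bit length is at most twice that of the product. With fast multiplication, the whole computation takes time $O^*(X^{3-\delta})$.

For each prime $q$ found for $\Psi'$, test whether the assignment $A$ with $X+A_\sigma=q$ satisfies $\Psi'$, and accept if some test succeeds. There are $O^*(X^{3-\delta})$ tests, and an unsatisfiable $\Psi$ is never accepted.

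If $\Psi$ is satisfiable, fix a satisfiable restriction. With probability $\Omega(1/M)$ the corresponding $\Psi'$ has a unique solution $A$. Given this, $X+A_\sigma$ is prime with probability $\Omega(1/M)$. Any adequate set contains a multiple of $X+A_\sigma$, so we accept with probability $\Omega(1/M^2)$. After $O(M^2)$ repetitions we have decided $\Psi$ in time $O^*(2^{3M(1-\delta/3)})$. As $\delta$ does not depend on $k$, this contradicts SETH.
\end{proof}

Taking $n$ large gives a conditional answer to the question of \cite{HMV}.

\begin{corollary}
Assume SETH. If the number of variables is unrestricted, no polynomial-time algorithm computes from $S$ an integer $N$, in binary, with $\mbox{\bf MaxSAT-OPT}_N(S)=\mbox{\bf MaxSAT-OPT}(S)$. Nor can such an algorithm compute a list containing one.
\end{corollary}

\section{Polyhedral method for maximum satisfiability}
\label{s_method}

We now match Corollary~\ref{c_seth}. Evaluating $S$ separately at each vertex of $\cC(F_S)$ would lose a factor of $L$. Instead we build the complex by divide and conquer, and keep track of the satisfied formulas along the way.

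\subsection{Overlaying complexes}

\begin{lemma}
\label{l_flags}
If $F$ is a max-function of height at most $L$, where $L\geq1$, then $\cC(F)$ has $O(L^\alpha)$ flags.
\end{lemma}

\begin{proof}
Extend $F$ to $\R^n$ as the same maximum, and add $\sum_i(|x_i|+|x_i-1|)$. The result is a maximum of integer affine functions of height $O(L)$, and every cell of $\cC(F)$ is one of its regions of linearity. Let $K\subset\R^{n+1}$ be the convex hull of their coefficient vectors. The added terms make $K$ full-dimensional, and $\vol(K)=O(L^{n+1})$. The regions of linearity are the sections of the normal cones of $K$ by the hyperplane $x_{n+1}=1$. Hence distinct flags of $\cC(F)$ give distinct flags of $K$, and Theorem~\ref{t_flags} applies with $d=n+1$.
\end{proof}

We triangulate a complex by ordering its vertices and, recursively, joining the first vertex of each face to the triangulated facets that do not contain it. This adds no vertices, and the number of $n$-simplices is at most the number of flags.

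\begin{lemma}
\label{l_glue}
Suppose that the cube is tiled by polytopes, given with their faces and with vertices of $O(\log L)$ bits. Suppose that each tile is labelled by a piece of $F$ that agrees with $F$ on it. Then $\cC(F)$, together with a tiling of each of its faces by faces of the tiles, can be computed in time linear in the total number of flags of the tiles, up to logarithmic factors.
\end{lemma}

\begin{proof}
Sorting by labels gives a tiling of each cell. Now suppose a convex polytope $C$ is tiled, and sort the facets of its tiles by their affine hulls. If such a hull $Y$ supports $C$, then all tiles with a facet in $Y$ lie on one side of it, and these facets tile the facet $C\cap Y$. If $Y$ cuts through $C$, then tiles with a facet in $Y$ occur on both sides, as one sees at a generic point of one such facet. So we can recognize the facets of $C$ and tile them. Continue recursively, and identify equal faces by their vertex sets. Each chain of faces of a tile is handled at most once.
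\end{proof}

A \emph{presentation} of a max-function of height at most $L$ is the list of its pieces, each with a \emph{witness}: a point of $O(\log L)$ bits interior to its cell. At its witness, a piece is strictly larger than all the other pieces.

The next lemma uses random sampling with conflict lists, following Clarkson and Shor \cite{CS}. The method is efficient here because Lemma~\ref{l_flags} holds for \emph{every} subset of the pieces.

\begin{lemma}
\label{l_overlay}
Fix $c\geq1$ and $\eps>0$. Let $G_1,\dots,G_c$ be max-functions of height at most $L$, where $L\geq2$, given by presentations. In expected time $O(L^{\alpha+\eps})$ one can compute $\cC(G_1+\dots+G_c)$ and its triangulation, with each $n$-simplex labelled by the pieces of $G_1,\dots,G_c$ on it. Within the same bound one can present any function obtained from the $G_j$ by a bounded number of additions and maxima.
\end{lemma}

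\begin{proof}
Let $\eta>0$ be a small constant and let $s=\lceil\alpha/\eta\rceil+1$. Let $R_s$ be the disjoint union of the $c$ lists of pieces, so that $|R_s|=O(L^\alpha)$. Let $R_0$ contain one piece from each list. For $i=s-1,\dots,1$, obtain $R_i$ from $R_{i+1}$ by keeping $R_0$ and keeping each other member independently with probability $L^{-\eta}$.

Let $G_j^i$ be the maximum of the pieces of $G_j$ that lie in $R_i$. Let $\cC_i=\cC(\sum_jG_j^i)$, and let $\cT_i$ be its triangulation. By Lemma~\ref{l_flags}, both have size $O(L^\alpha)$. A piece $h$ of $G_j$ \emph{conflicts} with a point $x$ at level $i$ if $h(x)>G_j^i(x)$. Write $K_i(x)$ for the set of members of $R_{i+1}$ that do so.

\smallskip
\emph{The conflict lists are short.} Fix $x$, $j$ and $1\leq i<s$, and condition on $R_{i+1}$. If $K_i(x)$ contains at least $b$ pieces of $G_j$, then the $b$ pieces of $G_j$ in $R_{i+1}$ that are highest at $x$ were all discarded. This has probability at most $\exp(-bL^{-\eta})$. By Lemma~\ref{l_sum}, every vertex of every $\cC_i$ is among the $L^{O(1)}$ points of denominator $O(L^n)$. Also, $K_0(x)\subseteq R_1$, and $R_1$ has expected size $O(1)$. So with probability at least $1/2$,
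\begin{equation}
\label{e_short}
|K_i(v)|\leq B\quad\text{for all $i<s$ and all vertices $v$ of $\cC_i$},
\end{equation}
where $B=O(L^\eta\log L)$. If a list ever grows beyond $B$, we restart with new samples.

\smallskip
\emph{The construction.} At level $i$ we have the labelled triangulation $\cT_i$ and a procedure $\mathrm{Eval}_i$. Given a point $x$ of the cube, this procedure returns for each $j$ a piece in $R_i$ attaining $G_j^i(x)$. Level $0$ is trivial.

The pieces returned by $\mathrm{Eval}_i(x)$ attain all $c$ maxima on a face $C$ of $\cC_i$ containing $x$. Together with the inequalities of the cube, $\mathrm{Eval}_i$ is a separation oracle for $C$. So Theorem~\ref{t_gls} gives a set $V_i(x)$ of at most $n+1$ vertices of $C$ whose convex hull contains $x$. Each $G_j^i$ is affine on $C$, and therefore
\begin{equation}
\label{e_conflict}
K_i(x)\subseteq\bigcup_{v\in V_i(x)}K_i(v).
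\end{equation}
We pass to level $i+1$ in three steps.
\begin{enumerate}
\item {\bf List conflicts.} Each $h\in R_{i+1}\setminus R_i$ conflicts with its witness. By \eqref{e_conflict} we can thus find one vertex in conflict with $h$. The points in conflict with $h$ form a convex set, open in the cube. So the $n$-simplices of $\cT_i$ meeting this set are connected through common facets. They are exactly the simplices with a vertex in conflict with $h$, and a graph search finds them all. Doing this for every $h$ gives $K_i(v)$ for every vertex $v$.
\item {\bf Evaluate.} Define $\mathrm{Eval}_{i+1}(x)$ by comparing the output of $\mathrm{Eval}_i(x)$ with the members of $K_i(v)$ for $v\in V_i(x)$. This is correct by \eqref{e_conflict}.
\item {\bf Refine and glue.} On a simplex of $\cT_i$, the functions $G_j^{i+1}$ are determined by its label and the conflict lists of its vertices. Subdivide the simplex by brute force into polytopes on which they are all affine. Apply Lemma~\ref{l_glue} to obtain $\cC_{i+1}$, and triangulate.
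\end{enumerate}

\emph{The running time.} On a point of polylogarithmic bit length, $\mathrm{Eval}_{i+1}$ scans $O(B)$ pieces and makes polylogarithmically many calls to $\mathrm{Eval}_i$, again on points of polylogarithmic bit length. Since $s$ is constant, every evaluation takes time $\widetilde O(B)$. Hence step~1 takes time $\widetilde O(L^\alpha B)$. Step~3 takes time $\widetilde O(L^\alpha B^e)$, where $e\geq1$ depends only on $n$ and $c$. Choose $\eta<\eps/e$. By \eqref{e_short}, the expected number of attempts is at most two.

For the last claim, on each simplex of $\cT_s$ the new function is a maximum of boundedly many known affine functions. Subdivide the simplex accordingly. The full-dimensional parts give the pieces, and the averages of their vertices serve as witnesses.
\end{proof}

\subsection{Formulas and lists}

A formula may be too deep for Lemma~\ref{l_overlay} to be applied at every node. We balance the computation in the manner of Brent \cite{Bre}.

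\begin{lemma}
\label{l_formula}
For a formula $\phi$ of length $L$ and any fixed $\eps>0$, presentations of $P_\phi$ and $Q_\phi$ can be computed in expected time $O(L^{\alpha+\eps})$.
\end{lemma}

\begin{proof}
A \emph{context} is a formula with one leaf replaced by a hole. The \emph{size} of a formula or context is its number of nodes, not counting the hole.

Consider a rule in \eqref{e_pairs} as a function of one argument $(P,Q)$, with the other argument fixed. Both components of the result have the form $\max(P+A,Q+A')$, where $A$ and $A'$ are max-functions or $-\infty$. So a context acts on the pair in its hole as a $2\times2$ matrix under the operations $(\max,+)$. Composing contexts multiplies their matrices. Heights add under this multiplication, so the finite entries have height at most the size of the context.

In a formula of size $m$, remove a lowest node whose subtree has size greater than $m/2$. This leaves one context and at most two formulas, each of size at most $m/2$. In a context of size $m$, remove the lowest such node on the path to the hole. This leaves two contexts of size at most $m/2$ and at most one formula, which we split once more. In either case there are at most five disjoint parts, each of size at most $m/2$.

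Compute the pairs or matrices of the parts recursively. The pair or matrix of the whole arises from them, and from the removed nodes, by a bounded number of additions and maxima. By Lemma~\ref{l_overlay} this costs $O(m^{\alpha+\eps/2})$. There are $O(\log L)$ levels of recursion, and the sizes on each level sum to $O(L)$. Since $\alpha>1$, the bound follows.
\end{proof}

\begin{theorem}
\label{t_alg}
For every fixed $n\geq2$ and $\eps>0$, a randomized algorithm that never errs solves {\bf MaxSAT-OPT} on lists of length $L$ in $n$ variables in expected time $O(L^{\alpha+\eps})$.
\end{theorem}

\begin{proof}
For a sublist $S'$ and a polytope $\tau$, let $w_{S'}(\tau)$ be the number of members of $S'$ satisfied at every point of $\tau$. We compute recursively a presentation of $F_{S'}$, the complex $\cC(F_{S'})$, and the values of $w_{S'}$ on its faces. The answer is the largest value of $w_S$ at a vertex.

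For a single formula $\phi$, use Lemma~\ref{l_formula} and then overlay $P_\phi$ and $Q_\phi$ by Lemma~\ref{l_overlay}. The labels give $f_\phi$ on each cell, and hence the values of $w$.

Split a longer list $S'$ into consecutive parts $S_1,S_2,S_3$, where $S_2$ is one formula and $S_1,S_3$ each have at most half the length of $S'$. Empty parts are omitted. After the recursive calls, Lemma~\ref{l_overlay} gives a presentation of $F_{S'}=\sum_jF_{S_j}$ and a triangulation $\cT$ of its complex.

For each $j$, apply Lemma~\ref{l_glue} to $\cT$ labelled by the pieces of $F_{S_j}$. This finds, for every face $\tau$ of $\cC(F_{S_j})$, the simplices of $\cT$ that tile $\tau$. Pass the value $w_{S_j}(\tau)$ to these simplices and to all their faces, and let each simplex $\Delta$ keep the largest value it receives. Then $\Delta$ receives a value from exactly the faces $\tau$ that contain it. The smallest of these faces contains the relative interior of $\Delta$ in its own relative interior. So the value kept is $w_{S_j}(\Delta)$.

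Adding over $j$ gives $w_{S'}$ on $\cT$. Each face of $\cC(F_{S'})$ takes the value of any simplex of the same dimension inside it. These steps take time nearly linear in the size of $\cT$. The recursion has $O(\log L)$ levels, with disjoint sublists on each. Using the lemmas with $\eps/2$ in place of $\eps$ gives the stated bound.
\end{proof}

\section{Concluding remarks}

For a fixed number $n\geq2$ of variables, three different exponents govern maximum satisfiability in $\std$. The largest denominator that may be needed has the previously known exponent $n$. The total bit length of a smallest hereditarily adequate set has worst-case exponent $n/2$. Under SETH, the randomized running time has exponent $n(n+1)/(n+2)$. The lower bound applies to all algorithms, so it limits every refinement of the methods of \cite{HMV}, whichever solver they call.

The exponent of {\bf CHAINS} is not fully determined: for $n\geq3$, under SETH, we have placed it between $n/2$ and $(n+1)/2$. Our constants depend on $n$, and we claim no improved algorithm when $n$ grows with $L$. Finally, all bounds are stated in the number $\sharp S$ of occurrences of variables. The upper bounds rely on heights being linear in this measure. Heights can be exponential in the number of distinct subformulas, which is the measure used for the tableau method of \cite{HMV}.

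\begin{thebibliography}{99}
\small

\bibitem{Agu} S.~Aguzzoli. An asymptotically tight bound on countermodels for {\L}ukasiewicz logic. \emph{Internat. J. Approx. Reason.} 43 (2006).

\bibitem{AC} S.~Aguzzoli and A.~Ciabattoni. Finiteness in infinite-valued {\L}ukasiewicz logic. \emph{J. Logic Lang. Inform.} 9 (2000).

\bibitem{And} G.~E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. \emph{Trans. Amer. Math. Soc.} 106 (1963).

\bibitem{BL} I.~B\'ar\'any and D.~G. Larman. The convex hull of the integer points in a large ball. \emph{Math. Ann.} 312 (1998).

\bibitem{Ber} D.~J. Bernstein. How to find small factors of integers. Manuscript, 2002.

\bibitem{Bre} R.~P. Brent. The parallel evaluation of general arithmetic expressions. \emph{J. ACM} 21 (1974).

\bibitem{Cassels} J.~W.~S. Cassels. \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.

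\bibitem{Cas} P.~F. Castro. Solving fuzzy satisfiability via mixed-integer non-linear programming. arXiv:2604.15992, 2026.

\bibitem{CS} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4 (1989).

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Han} Z.~Hanikov\'a. Implicit definability of truth constants in {\L}ukasiewicz logic. \emph{Soft Computing} 23 (2019).

\bibitem{HJ} Z.~Hanikov\'a and F.~Jankovec. Satisfiability in {\L}ukasiewicz logic and its unbounded relative. \emph{Proc. CSL 2026}; arXiv:2601.00817.

\bibitem{HMV} Z.~Hanikov\'a, F.~Many\`a and A.~Vidal. Algorithmic properties of the MaxSAT problem in MV-algebras. arXiv:2611.35932, 2026.

\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.} 62 (2001).

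\bibitem{Mun} D.~Mundici. Satisfiability in many-valued sentential logic is NP-complete. \emph{Theoret. Comput. Sci.} 52 (1987).

\bibitem{VV} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47 (1986).

\bibitem{Wil} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.} 348 (2005).

\bibitem{ZNL} L.~Zhang, G.~Naitzat and L.-H. Lim. Tropical geometry of deep neural networks. \emph{Proc. ICML 2018}.

\end{thebibliography}

\end{document}
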